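\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\allowdisplaybreaks
\let\epsilon\varepsilon
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nearly Optimal Multi-Pass Bounds for\\ Multiclass Decision Tree Splits in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, the space needed to find a decision tree split within additive $\epsilon$ of the best information gain, given $K$ classes and between two and polylogarithmically many passes over an insertion-only stream. For small $\epsilon$ and a feature with at least $1/\epsilon$ possible values, it is
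\[
\tT\Bigl(\frac1\epsilon+\min\Bigl\{\frac{K^{3/4}}{\sqrt\epsilon},\frac1{\epsilon^2}\Bigr\}\Bigr)\ \text{ with randomness,}
\qquad
\tT\Bigl(\frac1\epsilon+\frac{K}{\sqrt\epsilon}\Bigr)\ \text{ without.}
\]
We also give nearly matching bounds for the Tsallis impurity of each fixed order $\alpha\in[1,2]$, which interpolates between entropy and Gini impurity. They show how far the $\tO(1/\epsilon)$ bound of Ta and Vu (ESA 2026) for two-class Gini splits extends. In this range of passes, it holds for all $K$ exactly when $\alpha\ge3/2$ for randomized algorithms, and exactly when $\alpha=2$ for deterministic ones.

The lower bounds encode many Hamming distances in the curvature of the impurity. The algorithms estimate the class counts coarsely in one pass and cancel the first-order error in another.
\end{abstract}

\section{Introduction}

A decision tree learner repeatedly chooses a threshold on a feature so that the labels on each side are as pure as possible. The usual measures of purity are Gini impurity, as in CART~\cite{BFOS84}, and entropy, as in ID3 and C4.5~\cite{Quinlan93}. Minimizing the entropy of the two sides is the same as maximizing information gain.

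Ta and Vu~\cite{TV26} recently showed that, with two classes and one pass over a stream, finding a split within $\epsilon$ of the best Gini loss takes $\tT(1/\epsilon)$ space. Their algorithm treats the two labels as numbers and solves a regression problem. We ask how far the bound $\tO(1/\epsilon)$ extends to more classes and to other impurities. We allow several passes, so that the limits we find cannot be avoided by reading the data a few more times.

\paragraph{Related Work.}
Domingos and Hulten~\cite{DH00} learn trees from i.i.d.\ streams. Pham, Ta and Vu~\cite{PTV25} studied split selection in arbitrary streams. The closest work to ours is~\cite{TV26}, which improves their algorithms and proves one-pass lower bounds from \textsc{Index}. Both papers consider scalar regression and binary classification. Tatti~\cite{Tatti} studies the time needed to approximate splits in sparse streams. The MIST learner~\cite{MIST} handles many classes by keeping a quantile sketch for each, and prefers Gini impurity to information gain for statistical reasons.

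The entropy of a whole stream can be estimated in $\tO(1/\epsilon^2)$ space~\cite{CCM10,HNO08}. Split selection must compare entropies at many thresholds. Data structures for range entropy over a stored data set are studied in~\cite{EKS}. We know of no earlier multi-pass lower bound for split selection that grows polynomially with the number of classes.

\paragraph{Problem formulation.}
The input is an insertion-only stream $(x_1,y_1),\dots,(x_m,y_m)\in[N]\times[K]$ in arbitrary order, where $[N]=\{1,\dots,N\}$. Fix $\alpha\in[1,2]$. The Tsallis impurity~\cite{Tsallis88} of a probability vector $q$ is
\[
H(q)=\frac{1-\sum_c q_c^\alpha}{\alpha-1}\quad(\alpha>1),
\qquad
H(q)=\sum_c q_c\ln\frac1{q_c}\quad(\alpha=1).
\]
Thus $\alpha=1$ is entropy and $\alpha=2$ is Gini impurity. For a nonnegative vector $u$ with sum $n>0$, put $\Phi(u)=nH(u/n)$, and put $\Phi(0)=0$. A split $j\in\{0,\dots,N\}$ has two \emph{sides}, $[1,j]$ and $[j+1,N]$. If $u$ and $v$ are their vectors of class counts, the loss is
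\[
L(j)=\frac{\Phi(u)+\Phi(v)}{m},\qquad \OPT=\min_j L(j).
\]
The task is to output an \emph{$\epsilon$-optimal} split, that is, one with $L(j)\le\OPT+\epsilon$.

Space is measured in bits, and we make no claims about running time. Our algorithms know $N$, $K$, $\epsilon$ and an integer word size $w\ge10+\log_2(mNK/\epsilon)$ of the same order as this logarithm. The notation $\tO,\tT$ hides powers of $w$. All constants, including these powers, may depend on $\alpha$.

\paragraph{Motivation.}
When labels are words, products or users, $K$ can be as large as $1/\epsilon$ or larger, and the dependence on $K$ decides whether a summary fits in memory. Such data often sit on disk, where a second scan is affordable. Gini impurity and information gain are commonly treated as interchangeable. Our bounds show that their memory requirements in this setting differ polynomially.

\paragraph{Our results.}
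All our main bounds have one form. Let
\begin{equation}\label{eq:S}
\theta=\begin{cases}\alpha-1&\text{for deterministic algorithms,}\\ \min\{1,\alpha-\frac12\}&\text{for randomized algorithms,}\end{cases}
\qquad
S=\frac1\epsilon+\min\Bigl\{\frac{K^{1-\theta/2}}{\sqrt\epsilon},\ \epsilon^{-1/\theta}\Bigr\},
\end{equation}
where $\epsilon^{-1/0}=\infty$. Our main result, Theorem~\ref{thm:lb}, holds for small $\epsilon$, $K\ge2$ and $N\ge1/\epsilon$. It says that a $p$-pass algorithm needs $\Omega(S/p)$ bits, up to a factor $\log(1/\epsilon)$ in the randomized case. Theorem~\ref{thm:two} attains $\tO(S)$ in two passes, and Theorem~\ref{thm:many} attains $\tO(K+S/p)$ in $p\ge2$ passes. Hence the space complexity is $\tT(S/p)$ whenever $p\ge2$ is at most polylogarithmic or at most $S/K$. We do not determine it for larger $p$. Table~\ref{tab} lists the two standard criteria.

For information gain and these few (two to polylogarithmically many) passes, space $\tO(1/\epsilon)$ therefore suffices up to about $\epsilon^{-2/3}$ classes with randomness, and up to about $\epsilon^{-1/2}$ classes without. It does not suffice beyond these points. In general, randomness has the same effect on space as raising $\alpha$ by $1/2$, until the bound reaches $1/\epsilon$.

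We add two complements. With $d$ features the bounds are multiplied by $d$, up to logarithms (Corollary~\ref{cor:features}). Also, the second pass cannot in general be removed, in contrast to the regression result of~\cite{TV26}. For randomized algorithms and information gain with $K=\lceil1/\epsilon\rceil$, two passes take $\tT(\epsilon^{-5/4})$ bits, whereas one pass needs $\Omega(\epsilon^{-3/2})$ (Proposition~\ref{prop:one}).

Appendix~\ref{sec:omitted} contains the proofs not given in the main text.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|l|l|}
\hline
\textbf{Objective}&\textbf{Algorithm}&\textbf{Passes}&\textbf{Space}&\textbf{Reference}\\ \hline
Gini, $K=2$&randomized&$1$&$\tT(1/\epsilon)$&\cite{TV26}\\ \hline
Gini, any $K$&either&$\ge1$&$\tT(1/\epsilon)$&This paper\\ \hline
Information gain&randomized&$\ge2$&$\tT(1/\epsilon+\min\{K^{3/4}/\sqrt\epsilon,\,1/\epsilon^2\})$&This paper\\ \hline
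Information gain&deterministic&$\ge2$&$\tT(1/\epsilon+K/\sqrt\epsilon)$&This paper\\ \hline
\end{tabular}
\caption{Space for an $\epsilon$-optimal split, for small $\epsilon$, $N\ge1/\epsilon$, and at most polylogarithmically many passes.}
\label{tab}
\end{table}

\section{Algorithms}

\subsection{Two-pass additive approximation}

The loss is essentially a sum of $K$ terms, one for each class count. In the first pass we estimate these counts coarsely and replace each term by its tangent line at the estimate. The sum of the tangent lines is linear in the data, so the second pass can evaluate it with one counter per side, whatever $K$ is. Only a second-order error remains. This is the one-step correction familiar from statistics. The randomized algorithm then removes the bias of that error by the recursive subsampling of Braverman and Ostrovsky~\cite{BO13}, which builds on~\cite{IW05}.

\begin{theorem}\label{thm:two}
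Fix $\alpha\in[1,2]$ and let $\epsilon\in(0,1)$. There are a deterministic and a randomized two-pass algorithm that output an $\epsilon$-optimal split in $\tO(S)$ space, with the respective values of $S$ in~\eqref{eq:S}. The randomized algorithm fails with probability at most $2^{-w}$.
\end{theorem}

We use two known deterministic one-pass summaries.

\begin{theorem}[Frequency and rank summaries]\label{thm:tools}\leavevmode
\begin{enumerate}
\item[(a)] \cite{MG82} With $k$ counters, one obtains for each item a nonnegative integer that is at most its frequency and falls short of it by at most $1/k$ times the stream length.
\item[(b)] \cite{CKMS06,ZW07} For $\eta\in(0,1/2]$ and a stream of at most $m$ elements of $[N]$, one can use $\tO(1/\eta)$ bits to estimate, for every $j$, the number of elements in $[1,j]$ within a factor $1\pm\eta$. A second copy on the reversed order does the same for $[j+1,N]$.
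\end{enumerate}
\end{theorem}

For a sufficiently large constant $C_0$, set
\[
\tau:=\frac{\epsilon}{C_0w^4},\qquad \delta:=\max\{\tau K^{\theta-1},\ \tau^{1/\theta}\},
\]
where $\tau^{1/0}=0$. These choices give
\begin{equation}\label{eq:delta}
\min\{\delta K^{1-\theta},\delta^\theta\}\le\tau,
\qquad
\min\{1/\delta,\sqrt{K/\delta}\}=\tO(S).
\end{equation}

Consider one side of a split. Let $u$ be its class counts, $n=\sum_cu_c$ its size, and $q=u/n$, with $q=0$ if $n=0$. We will have an estimate $\hat n$ with $n<\hat n\le n+\tau m$. Define $g(0)=0$ and
\[
g(t)=-\frac{t^\alpha}{(\alpha-1)\hat n^{\alpha-1}},\quad \beta=\frac{\hat n}{\alpha-1}\quad(\alpha>1),
\qquad
g(t)=t\ln\frac{\hat n}{t},\quad\beta=0\quad(\alpha=1).
\]
Put $G:=\sum_cg(u_c)$. All these quantities depend on the side. The next lemma collects the calculus we need.

\begin{lemma}\label{lem:calc}\leavevmode
\begin{enumerate}
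\item[(a)] If $b$ points have feature value in $(j,j']$, then $|L(j)-L(j')|=O(wb/m)$.
\item[(b)] $|\Phi(u)-\beta-G|=O(\tau m)$.
\item[(c)] For an integer $0\le s\le u_c$, we have $|g(u_c)-g(s)|\le O(w)\,q_c^{\alpha-1}(u_c-s)$.
\item[(d)] If $u_c>0$ and $|s-u_c|\le u_c/2$, then $|g(u_c)-g(s)-g'(s)(u_c-s)|\le2q_c^{\alpha-1}(u_c-s)^2/u_c$.
\end{enumerate}
\end{lemma}

The algorithm calls a subroutine $\textsc{Sum}(A,\sigma)$, supplied by Lemma~\ref{lem:sum}, which approximates $\sum_{c\in A}\sigma(c)g(u_c)$ for a set $A$ of classes and signs $\sigma(c)\in\{\pm1\}$. All calls share the same two passes.

\begin{tcolorbox}[title=Algorithm for a multiclass split,fonttitle=\bfseries,breakable]
\begin{enumerate}
\item In the first pass, count $m$ and build a rank summary of all feature values with $\eta=\tau/4$. Let $\nu(j)$ be its estimate for $[1,j]$. Use $\hat n=\nu(j)+\tau m/2$ on the left of $j$ and $\hat n=m-\nu(j)+\tau m/2$ on the right.
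\item After the first pass, for each value taken by $\lfloor\nu(j)/(\tau m)\rfloor$, make the smallest $j$ with that value a \emph{candidate}. There are $O(1/\tau)$ candidates.
\item Compute an estimate $\widehat G$ for each side of each candidate.

\emph{Deterministic version.} Let $\widehat G=\textsc{Sum}([K],+1)$.

\emph{Randomized version.} Draw independent hash functions $\sigma_0,\dots,\sigma_{w-1}:[K]\to\{\pm1\}$, each with uniform, pairwise independent values. Let $A_0=[K]$ and $A_{\ell+1}=\{c\in A_\ell:\sigma_\ell(c)=1\}$, and put
\[
Z=-\sum_{\ell=0}^{w-1}2^\ell\,\textsc{Sum}(A_\ell,\sigma_\ell).
\]
Let $\widehat G$ be the median of $\Theta(w)$ independent copies of $Z$.
\item Let $\widehat L(j)$ be the sum of $(\beta+\widehat G)/m$ over the two sides of $j$. Return the candidate that minimizes $\widehat L$.
\end{enumerate}
\end{tcolorbox}

Real numbers are kept to $O(w)$ bits. This makes the total rounding error in $\widehat L$ smaller than $\epsilon/100$, which the analysis has room for, so we ignore it. Write $m_A$ for the number of points with class in $A$.

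\begin{lemma}\label{lem:sum}
Given access to $A$ and $\sigma$, a deterministic two-pass procedure $\textsc{Sum}(A,\sigma)$ uses $\tO(1/\epsilon+\min\{1/\delta,\sqrt{K/\delta}\})$ space and returns $\sum_{c\in A}\sigma(c)z_c$ for each side of each candidate. The numbers $z_c$ do not depend on $\sigma$, and
\begin{equation}\label{eq:z}
|z_c-g(u_c)|\le O(w^2)\,q_c^{\alpha-1}\min\{u_c,\ \delta m_A\}.
\end{equation}
\end{lemma}

\begin{proof}
Ignore all points with class outside $A$, and let $\Delta=\delta m_A$.

\textbf{Case 1: $K>1/\delta$.} We use dyadic intervals as in~\cite{CM05}, padding $N$ to a power of two. For each point $(x,y)$ and each of the at most $w$ dyadic intervals $I\ni x$, insert $(I,y)$ into a frequency summary with $\lceil w^2/\delta\rceil$ counters. Each pair is undercounted by at most $\Delta/w$. A side is a disjoint union of at most $w$ dyadic intervals, so we get integers $\hat u_c$ with $0\le u_c-\hat u_c\le\min\{u_c,\Delta\}$. Take $z_c=g(\hat u_c)$ and apply Lemma~\ref{lem:calc}(c).

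\textbf{Case 2: $K\le1/\delta$.} Number the points $1,\dots,m_A$ as they arrive. Phase $f$ consists of those with numbers in $[2^f,2^{f+1})$. Let $m_{c,f}$ be the number of points of class $c$ in phase $f$, and number these points again from $1$. Those with new numbers in $[2^e,2^{e+1})$ form the \emph{piece} $(c,f,e)$. A class has at most $w^2$ nonempty pieces. In the first pass, keep rank summaries for each nonempty piece with
\[
\eta=\min\bigl\{1/2,\ \sqrt{\delta2^{f-e}}\bigr\}.
\]
A nonempty piece has $2^e\le m_{c,f}$, and $\sum_cm_{c,f}\le2^f$. By Cauchy--Schwarz the space is
\[
\tO\Bigl(\sum_f\sum_{c}\Bigl(1+\sqrt{\frac{m_{c,f}}{\delta2^f}}\Bigr)\Bigr)=\tO\bigl(K+\sqrt{K/\delta}\bigr)=\tO\bigl(\sqrt{K/\delta}\bigr).
\]

Fix a side. If a piece has $v\le2^e$ points on this side, its estimate errs by at most $\eta v\le\min\{v/2,\sqrt{\delta2^fv}\}\le\min\{v/2,\sqrt{\Delta v}\}$. Let $\hat u_c$ be the sum of the estimates over the pieces of class $c$. By Cauchy--Schwarz again,
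\begin{equation}\label{eq:uhat}
|\hat u_c-u_c|\le\min\{u_c/2,\ w\sqrt{\Delta u_c}\}.
\end{equation}
In particular $\hat u_c=0$ if and only if $u_c=0$, and then we set $z_c=0$. Otherwise set
\[
z_c=g(\hat u_c)+g'(\hat u_c)(u_c-\hat u_c).
\]
Lemma~\ref{lem:calc}(d) and~\eqref{eq:uhat} give~\eqref{eq:z}.

It remains to compute the signed sum. Give each side of each candidate one counter, initialized to the sum of $\sigma(c)\bigl(g(\hat u_c)-g'(\hat u_c)\hat u_c\bigr)$ over all $c\in A$ with $\hat u_c>0$. In the second pass, each point $(x,y)$ on that side adds $\sigma(y)g'(\hat u_y)$. The value $\hat u_y$ is read from the summaries when needed, so the only additional space is for the $O(1/\tau)$ counters.
\end{proof}

\begin{lemma}\label{lem:est}
We have $|\widehat G-G|\le\epsilon m/16$ for all sides of all candidates. In the randomized version this holds with probability at least $1-2^{-w}$.
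\end{lemma}

\begin{proof}
For $t\in[0,1]$ we have $\sum_cq_c^t\le K^{1-t}$ and $\min\{q_c,\delta\}\le q_c^{1-t}\delta^t$. Hence
\begin{equation}\label{eq:power}
\sum_cq_c^t\min\{q_c,\delta\}\le\min\{\delta K^{1-t},\delta^t\}.
\end{equation}
Also $u_c\le mq_c$. In the deterministic version, sum~\eqref{eq:z} over $c$ and apply~\eqref{eq:power} with $t=\theta$. By~\eqref{eq:delta} the error is $O(w^2\tau m)\le\epsilon m/16$.

For the randomized version, fix a side and one copy of $Z$. Let $e_c^\ell=z_c-g(u_c)$ be the error for class $c$ in the call on $A_\ell$. The identity
\[
-\sum_{c\in A_\ell}\sigma_\ell(c)g(u_c)=\sum_{c\in A_\ell}g(u_c)-2\sum_{c\in A_{\ell+1}}g(u_c)
\]
shows that the exact terms telescope. Thus, if $A_w=\emptyset$,
\[
G-Z=\sum_{\ell<w}2^\ell\sum_{c\in A_\ell}\sigma_\ell(c)e_c^\ell.
\]
We have $\Pr[A_w\ne\emptyset]\le K2^{-w}\le2^{-10}$. Let $\mathcal E_\ell$ be the event $m_{A_\ell}\le20w2^{-\ell}m$. By Markov's inequality, these events all hold with probability at least $19/20$. Define
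\[
V_\ell=\mathbf 1[\mathcal E_\ell]\;2^\ell\sum_{c\in A_\ell}\sigma_\ell(c)e^\ell_c.
\]
The functions $\sigma_0,\dots,\sigma_{\ell-1}$ determine $A_\ell$, $\mathcal E_\ell$ and the errors $e^\ell_c$. So the $V_\ell$ are martingale differences. Pairwise independence, $\Pr[c\in A_\ell]=2^{-\ell}$ and~\eqref{eq:z} give
\begin{align*}
\mathbb E V_\ell^2
&\le O(w^4)\,2^\ell\sum_cq_c^{2\alpha-2}\min\{mq_c,\ 20w\delta2^{-\ell}m\}^2\\
&\le O(w^6)\,m^2\,\delta\sum_cq_c^{2\theta-1}\min\{q_c,\delta\}
&&\text{(as $0\le2\theta-1\le2\alpha-2$)}\\
&\le O(w^6)\,m^2\min\{\delta^2K^{2-2\theta},\delta^{2\theta}\}\le O(w^6)\,m^2\tau^2
&&\text{(by \eqref{eq:power} and \eqref{eq:delta}).}
\end{align*}
Thus $\sum_\ell V_\ell$ has mean zero and variance $O(w^7\tau^2m^2)$. For large $C_0$, Chebyshev's inequality bounds its absolute value by $\epsilon m/16$ with probability at least $19/20$. Altogether, a copy of $Z$ fails with probability below $1/8$. The median fails with probability at most $2^{-2w}$, and there are at most $2(N+1)\le2^w$ sides.
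\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
There are $O(w^2)$ calls to \textsc{Sum}, and each hash function takes $O(w)$ bits. By Lemma~\ref{lem:sum} and~\eqref{eq:delta}, the space is $\tO(S)$. Some candidate is separated from an optimal split by at most $2\tau m$ points, so by Lemma~\ref{lem:calc}(a) its loss is at most $\OPT+\epsilon/4$. Lemmas~\ref{lem:calc}(b) and~\ref{lem:est} give $|\widehat L(j)-L(j)|\le\epsilon/4$ for every candidate. The returned split therefore has loss at most $\OPT+3\epsilon/4$.
\end{proof}

The procedure of Case~1 works for every $K$ and uses only one pass. When $\theta=1$ its space is $\tO(1/\delta)=\tO(1/\epsilon)$. In particular, this gives a deterministic one-pass $\tO(1/\epsilon)$-space algorithm for Gini impurity with any number of classes.

\subsection{Trading passes for space}

Further passes let us treat the thresholds in batches.

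\begin{theorem}\label{thm:many}
For every $p\ge2$, the guarantees of Theorem~\ref{thm:two} can be achieved with at most $p$ passes and $\tO(K+S/p)$ space.
\end{theorem}

\begin{proof}
If $p=O(w)$ or $K>\epsilon^{-1/\theta}$, Theorem~\ref{thm:two} already gives this bound. So assume that $p\ge C_1w$ for a large constant $C_1$, and that $K\le\epsilon^{-1/\theta}$. Then $K+\sqrt{K/\delta}=\tO(S)$.

Use one pass to count each class. For each set $A$ used by the algorithm with $m_A>0$, let $\Delta=\delta m_A$ and form the grid
\[
s_0=0,\qquad s_1=1,\qquad s_{t+1}=s_t+\min\{s_t/2,\sqrt{\Delta s_t}\}\quad(t\ge1).
\]
Let $\hat u_c$ be $u_c$ rounded down to the grid. It satisfies~\eqref{eq:uhat}. Each step from $s_1$ on either multiplies $s_t$ by $3/2$ or increases $\sqrt{s_t}$ by at least $\sqrt\Delta/3$. Hence $O(w+\sqrt{M/\Delta})$ grid points lie in $[0,M]$ for $M\le m$.

Sweep $j$ from $0$ to $N$. Count an \emph{event} for each grid step taken by some $\hat u_c$, for any $A$ and either side. Also count an event for each positive multiple of $\tau m$ reached by the size of the left side. The candidates are now $0$ and the positions of events of the second kind, and we use $\hat n=n+\tau m$. By Cauchy--Schwarz, the number of events is at most some $E=\tO(1/\tau+K+\sqrt{K/\delta})=\tO(S)$.

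Let $b=\lceil C_1wE/p\rceil$. A batch starting at $j$ has three steps.
\begin{enumerate}
\item Find by binary search the largest $j'\le N$ such that $(j,j']$ contains at most $b$ events. The number of events is determined by the exact class counts at $j$ and $j'$, so each test takes one pass and $O(K)$ counters.
\item Locate these events by parallel binary searches. Each is the first threshold at which one count reaches a given value, so it needs one counter. We now know every $\hat u_c$ throughout $[j,j']$.
\item Count $n$ for the sides of the candidates in $[j,j']$. In one more pass, evaluate these candidates with the counters from Case~2 of Lemma~\ref{lem:sum}. Keep the best candidate so far and continue from $j'+1$.
\end{enumerate}
A batch takes $O(w)$ passes and $\tO(K+b)$ space. There are at most $1+E/b$ batches, so at most $p$ passes are used when $C_1$ is large. The candidates and the numbers $z_c$ do not depend on the batches, and~\eqref{eq:z} holds. Lemma~\ref{lem:est} and the proof of Theorem~\ref{thm:two} therefore apply.
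\end{proof}

\section{Lower bounds}

\begin{theorem}\label{thm:lb}
Fix $\alpha\in[1,2]$. Let $\epsilon>0$ be sufficiently small, and let $K\ge2$, $N\ge1/\epsilon$ and $p\ge1$. With the respective values of $S$ in~\eqref{eq:S}, a $p$-pass algorithm that outputs an $\epsilon$-optimal split needs
\begin{enumerate}
\item[(a)] $\Omega(S/p)$ bits if it is deterministic;
\item[(b)] $\Omega\bigl(S/(p\log(1/\epsilon))\bigr)$ bits if it is randomized and succeeds with probability at least $2/3$.
\end{enumerate}
Both bounds hold on streams of length $O(S)$.
\end{theorem}

In each reduction Alice's points precede Bob's. A $p$-pass algorithm with $s$ bits then gives a protocol of at most $2ps$ bits, after which Bob knows the split.

In the one-pass reductions of~\cite{TV26}, Bob's points select one of Alice's blocks. Such an instance is easy in two passes, because the first pass reveals the block. We instead give both players an input at every threshold. The two inputs interact through the second derivative of the impurity, which is also the source of the error left by our algorithm.

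Write $h(q)=H(q,1-q)$ for the two-class impurity. It is symmetric about $1/2$, and
\begin{equation}\label{eq:curv}
2\le-h''(q)=\alpha\bigl(q^{\alpha-2}+(1-q)^{\alpha-2}\bigr)\le\frac{4}{\min\{q,1-q\}}.
\end{equation}
The term $1/\epsilon$ of $S$ comes from a routine reduction from set disjointness, given in the appendix.

\begin{lemma}\label{lem:disj}
Under the assumptions of Theorem~\ref{thm:lb}, a randomized $p$-pass algorithm needs $\Omega(1/(p\epsilon))$ bits, even on two-class streams of length $O(1/\epsilon)$.
\end{lemma}

\subsection{Encoding Hamming distances in the loss}

We first show how to add up two-class losses. A stream with classes $[k]\times\{+,-\}$ is \emph{aligned} if, at each feature value, the number of points with class in $\{c\}\times\{+,-\}$ is the same for all $c\in[k]$.

\begin{lemma}\label{lem:aligned}
In an aligned stream, let $L_c$ be the loss function of the two-class substream with classes $(c,+)$ and $(c,-)$. Then, for every split $j$,
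\[
L(j)=H(1/k,\dots,1/k)+k^{-\alpha}\sum_{c=1}^kL_c(j).
\]
\end{lemma}

\begin{proof}
On a nonempty side, the proportions of $(c,+)$ and $(c,-)$ have the form $q_c/k$ and $(1-q_c)/k$. For $\alpha>1$ the impurity of this side is
\[
\frac{1-k^{-\alpha}\sum_c\bigl(q_c^\alpha+(1-q_c)^\alpha\bigr)}{\alpha-1}=\frac{1-k^{1-\alpha}}{\alpha-1}+k^{-\alpha}\sum_ch(q_c).
\]
For $\alpha=1$ it is $\ln k+k^{-1}\sum_ch(q_c)$. The side contains the same fraction of each substream as of the whole stream. Averaging over the two sides with these weights proves the lemma.
\end{proof}

For $a\in\{\pm1\}^r$, define a two-class stream $\mathcal B(a)$ on the feature values $[r+1]$ by its prefix counts. The numbers of $+$ and $-$ points in $[1,i]$ are
\[
\bigl(2(r+i)+a_i,\ 2(r+i)-a_i\bigr)\quad\text{for }i\in[r],\qquad(6r,6r)\quad\text{for }i=r+1.
\]
Both sequences are nonnegative and nondecreasing, so this stream exists. Its number of points at each feature value does not depend on $a$.

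\begin{lemma}\label{lem:gadget}
There are numbers $\lambda_1,\dots,\lambda_r\in\bigl[\frac1{48r^2},\frac1{3r^2}\bigr]$ such that, for all $a,b\in\{\pm1\}^r$, the stream $\mathcal B(a)$ followed by $\mathcal B(b)$ has loss
\[
h(1/2)-\lambda_i\mathbf 1[a_i=b_i]
\]
at each split $i\in[r]$, and loss $h(1/2)$ at all other splits.
\end{lemma}

\begin{proof}
The stream has $12r$ points of each class, which settles the splits outside $[r]$. At $i\in[r]$ the sides have sizes $n_1=8(r+i)$ and $n_2=8(2r-i)$, both in $[8r,16r]$. Their proportions of $+$ points are $\frac12+\frac{a_i+b_i}{n_1}$ and $\frac12-\frac{a_i+b_i}{n_2}$. So the formula holds with
\[
\lambda_i=\sum_{t=1}^2\frac{n_t}{24r}\Bigl(h\bigl(\tfrac12\bigr)-h\bigl(\tfrac12+\tfrac2{n_t}\bigr)\Bigr).
\]
By~\eqref{eq:curv} and $h'(1/2)=0$, we have $x^2\le h(1/2)-h(1/2+x)\le8x^2$ for $|x|\le1/4$. Hence $\lambda_i$ lies between one and eight times $\sum_t\frac1{6rn_t}$, and this sum is in $\bigl[\frac1{48r^2},\frac1{24r^2}\bigr]$.
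\end{proof}

Now let Alice hold $X=(X_1,\dots,X_r)$ and Bob hold $Y=(Y_1,\dots,Y_r)$, with blocks $X_i,Y_i\in\{\pm1\}^k$. Let $\agr_i$ be the number of coordinates where $X_i$ and $Y_i$ agree. One copy of the gadget per coordinate makes the gain at $i$ proportional to $\lambda_i\agr_i$. The weights $\lambda_i$ vary by constant factors, whereas we need to detect relative changes of about $1/\sqrt k$. We compensate for the weights with extra classes.

\begin{lemma}\label{lem:embed}
Let $T\in[0,k]$ and $\gamma\ge2$. Suppose that $K\ge32k$, $N\ge r+1$ and
\begin{equation}\label{eq:gap}
\epsilon\le\frac{\gamma}{2^{15}r^2k^\alpha}.
\end{equation}
Without communicating, the players can build a stream of length $384rk$ with the following property. If $\agr_i\ge T+\gamma$ for some $i$, then every $\epsilon$-optimal split $j$ lies in $[r]$ and has $\agr_j>T$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(3r^2)$ and $t_i=\lfloor(\lambda/\lambda_i-1)T\rfloor$. Then $0\le t_i\le15k$. For each $c\in[16k]$, Alice inserts a stream $\mathcal B(a^c)$ and Bob inserts a stream $\mathcal B(b^c)$, both on the classes $(c,\pm)$.

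\textbf{Alice's prefix.} For $c\le k$ she takes $a^c_i=X_{i,c}$. For $c>k$ she takes $a^c_i=1$.

\textbf{Bob's suffix.} For $c\le k$ he takes $b^c_i=Y_{i,c}$. For $c>k$ he takes $b^c_i=1$ if $c\le k+t_i$, and $b^c_i=-1$ otherwise.

The stream is aligned. By Lemmas~\ref{lem:aligned} and~\ref{lem:gadget}, there is a number $L_0$, independent of the inputs, such that $L(j)=L_0$ for $j\notin[r]$ and
\[
L(i)=L_0-(16k)^{-\alpha}\lambda_i(\agr_i+t_i)\qquad\text{for }i\in[r].
\]
Put $L_1=L_0-(16k)^{-\alpha}\lambda T$. The choice of $t_i$ gives $\lambda T-\lambda_i\le\lambda_i(T+t_i)\le\lambda T$. Hence $L(j)\ge L_1$ whenever $j\notin[r]$ or $\agr_j\le T$. If $\agr_i\ge T+\gamma$, then
\[
L_1-L(i)\ge(16k)^{-\alpha}\lambda_i(\gamma-1)\ge\frac{\gamma}{256\cdot96\,r^2k^\alpha}>\epsilon.
\]
In that case no split of loss at least $L_1$ is $\epsilon$-optimal.
\end{proof}

\paragraph{Parameters.}
Both parts of Theorem~\ref{thm:lb} use the following choice. Let $\kappa=\min\{K,\epsilon^{-1/\theta}\}$, so that $S=1/\epsilon+\kappa^{1-\theta/2}/\sqrt\epsilon$. Set
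\[
k=\lfloor c_0\kappa\rfloor,\qquad r=\bigl\lfloor(2^{17}\epsilon k^\theta)^{-1/2}\bigr\rfloor,
\]
where $c_0=2^{-27/\theta}$ if $\theta>0$ and $c_0=1/32$ if $\theta=0$. If $k<8$ or $\theta=1$, then $S=O(1/\epsilon)$ and Lemma~\ref{lem:disj} proves the theorem. So assume $k\ge8$ and $\theta<1$. For $\epsilon\le2^{-27}$ we have $\epsilon k^\theta\le2^{-27}$, and therefore
\begin{equation}\label{eq:params}
r\ge32,\qquad K\ge32k,\qquad N\ge r+1,\qquad\epsilon\le\frac{1}{2^{17}r^2k^\theta},\qquad S=\Theta(1/\epsilon+rk).
\end{equation}
By Lemma~\ref{lem:disj}, it remains to prove the bounds with $rk$ in place of $S$.

\subsection{Lower bound for deterministic algorithms}

We reduce from list non-equality and use the rank bound of Mehlhorn and Schmidt~\cite{MS82}: a deterministic protocol for a Boolean function needs at least $\log_2$ of the real rank of its matrix.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
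By Hoeffding's inequality, a Hamming ball of radius $k/4$ covers at most an $e^{-k/8}$ fraction of $\{\pm1\}^k$. A greedy choice therefore gives a code $\mathcal C$ with $|\mathcal C|\ge e^{k/8}>2$ whose words pairwise agree in at most $3k/4$ coordinates.

Given $X,Y\in\mathcal C^r$, the players must decide whether $X_i\ne Y_i$ for all $i$. The matrix of this problem is the $r$-th tensor power of the $|\mathcal C|\times|\mathcal C|$ all-ones matrix minus the identity. It has full rank, so the problem needs $r\log_2|\mathcal C|$ bits.

Apply Lemma~\ref{lem:embed} with $T=3k/4$ and $\gamma=k/4$. Condition~\eqref{eq:gap} follows from~\eqref{eq:params}, since $\theta=\alpha-1$. If some pair of blocks is equal, the algorithm returns a $j\in[r]$ with $\agr_j>3k/4$, which forces $X_j=Y_j$. Bob sends $j$ and $Y_j$, or reports that $j\notin[r]$, and Alice announces whether an equal pair was found. Thus
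\[
2ps+\lceil\log_2(r+1)\rceil+\lceil\log_2|\mathcal C|\rceil+1\ge r\log_2|\mathcal C|.
\]
Since $r\ge32$, we get $ps=\Omega(r\log|\mathcal C|)=\Omega(rk)$.
\end{proof}

\subsection{Lower bound for randomized algorithms}

Here the players must find the one block in which their inputs are independent. This is a search version of an OR of Gap-Hamming instances; see~\cite{CR12} for Gap-Hamming and~\cite{GJPW18} for the information cost of such compositions. Call two vectors in $\{\pm1\}^k$ \emph{$\rho$-correlated} if their coordinate pairs are i.i.d., have uniform marginals, and have expected product $\rho$. We use the following result of Liu, Cuff and Verd\'u, which Hadar, Liu, Polyanskiy and Shayevitz applied to a single Gap-Hamming instance. Information is measured in bits.

\begin{theorem}[Symmetric strong data processing {\cite{LCV17}; see \cite[Section 3.2]{HLPS19}}]\label{thm:sdpi}
If $X,Y$ are $\rho$-correlated and $\Pi$ is the transcript of a private-coin protocol on these inputs, then
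$I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y)$.
\end{theorem}

Let $P$ be the distribution in which the $r$ pairs $(X_i,Y_i)$ are independent and each is $(-\rho)$-correlated. Let $Q_i$ be the same, except that $X_i$ and $Y_i$ are independent. The next proof combines the approach of~\cite{HLPS19} with the direct-sum embedding of~\cite{BBCR10}.

\begin{lemma}\label{lem:planted}
Let $r\ge2$ and $0<\rho\le1/2$. Suppose that a randomized protocol has a $C$-bit transcript that determines its output, and that for every $i$ it outputs $i$ with probability at least $3/5$ under $Q_i$. Then $C\ge r/(150\rho^2)$.
\end{lemma}

\begin{proof}
\textbf{One block.} Consider first a private-coin protocol on a single pair $(X,Y)$. Let $P'$ be the joint law of $(X,Y,\Pi)$ for $(-\rho)$-correlated inputs, and $Q'$ the law for independent uniform inputs. Mutual informations refer to $P'$. The transcript has the same conditional law given the inputs in both cases, so the chain rule gives
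\[
I(X;Y)=\KL(P'\|Q')=\KL(P'_\Pi\|Q'_\Pi)+\mathbb E_{\pi\sim P'_\Pi}\KL(P'_{XY|\pi}\|Q'_{XY|\pi}).
\]
By the rectangle property of protocols, $Q'_{XY|\pi}$ is a product distribution. Mutual information is the least divergence to a product distribution, so the last term is at least $I(X;Y\mid\Pi)$. Therefore
\[
\KL(P'_\Pi\|Q'_\Pi)\le\Xi:=I(X;Y)-I(X;Y\mid\Pi).
\]
The chain rule also gives $I(\Pi;X,Y)=\Xi+I(\Pi;X\mid Y)+I(\Pi;Y\mid X)$. Substituting this in Theorem~\ref{thm:sdpi} and using $1-\rho^2\ge3/4$, we obtain
\begin{equation}\label{eq:oneblock}
\KL(P'_\Pi\|Q'_\Pi)\le\tfrac43\rho^2\bigl(I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\bigr).
\end{equation}

\textbf{All blocks.} Return to the given protocol, with mutual informations taken under $P$. Let $U$ be its public coins and $W_i=(U,X_{<i},Y_{>i})$. Under both $P$ and $Q_i$, the variable $W_i$ has the same law and is independent of $(X_i,Y_i)$. Given $W_i$, Alice can privately sample $X_{>i}$ from $Y_{>i}$, and Bob can privately sample $Y_{<i}$ from $X_{<i}$. Each value of $W_i$ thus defines a private-coin protocol on $(X_i,Y_i)$. By convexity of divergence and~\eqref{eq:oneblock},
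\[
\KL(P_\Pi\|(Q_i)_\Pi)\le\tfrac43\rho^2\bigl(I(\Pi;X_i\mid U,X_{<i},Y_{\ge i})+I(\Pi;Y_i\mid U,X_{\le i},Y_{>i})\bigr).
\]
Given $(U,X_{<i},Y_{\ge i})$, the variables $Y_{<i}$ and $X_i$ are independent. So the first information term is at most $I(\Pi;X_i\mid U,X_{<i},Y)$. These bounds sum over $i$ to $I(\Pi;X\mid U,Y)\le C$. The second terms sum to at most $C$ in the same way, with the order of the blocks reversed. Hence
\[
\sum_i\KL(P_\Pi\|(Q_i)_\Pi)\le\tfrac83\rho^2C.
\]

Let $d_i=Q_i[\text{output }i]-P[\text{output }i]$. Then $\sum_id_i\ge3r/5-1\ge r/10$. By Pinsker's inequality and Cauchy--Schwarz, the sum of the divergences is at least $2\sum_id_i^2\ge r/50$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
Let $\rho=\sqrt{18\ln(10r)/k}$. If $\rho>1/20$, then $rk/\log(1/\epsilon)=O(r)=O(1/\epsilon)$, and Lemma~\ref{lem:disj} suffices. Otherwise apply Lemma~\ref{lem:embed} with
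\[
\gamma=\rho k/6\ge\sqrt k,\qquad T=k/2-2\gamma.
\]
Condition~\eqref{eq:gap} follows from~\eqref{eq:params}, since $\theta=\alpha-1/2$.

Under $Q_i$, the mean of $\agr_i$ is $k/2=T+2\gamma$, and the mean of every other $\agr_j$ is $(1-\rho)k/2=T-\gamma$. By Hoeffding's inequality, a deviation of $\gamma$ in a given direction has probability at most $e^{-2\gamma^2/k}=1/(10r)$. So with probability at least $9/10$ we have $\agr_i\ge T+\gamma$ and $\agr_j\le T$ for all $j\ne i$. Then $i$ is the only $\epsilon$-optimal split.

The algorithm therefore returns $i$ with probability at least $\frac9{10}\cdot\frac23=\frac35$. Bob announces the result with $\lceil\log_2(r+1)\rceil\le r$ more bits. Lemma~\ref{lem:planted} gives $2ps+r\ge r/(150\rho^2)$. As $\rho\le1/20$,
\[
2ps\ge\frac{r}{300\rho^2}=\Omega\Bigl(\frac{rk}{\log(1/\epsilon)}\Bigr).\qedhere
\]
\end{proof}

\subsection{Several features, and the need for a second pass}

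With $d$ features, a split consists of a feature and a threshold, and $\OPT$ is the minimum over both. We let $w$ also exceed $\log_2(100d)$.

\begin{corollary}\label{cor:features}
With $d$ features, Theorems~\ref{thm:two} and~\ref{thm:many} hold with the space and failure probability multiplied by $d$. Under the assumptions of Theorem~\ref{thm:lb}, deterministic algorithms need $\Omega(dS/p)$ bits and randomized algorithms need $\Omega(dS/(p\log(d/\epsilon)))$ bits.
\end{corollary}

Finally, one example shows that Theorem~\ref{thm:two} needs its second pass. The proof applies Lemma~\ref{lem:aligned} to the anchor idea of~\cite{TV26} and the \textsc{Index} reduction of Jayram, Kumar and Sivakumar~\cite{JKS08}.

\begin{proposition}\label{prop:one}
Let $\alpha=1$, $K=\lceil1/\epsilon\rceil$ and $N\ge1/\epsilon$, with $\epsilon$ sufficiently small. A randomized one-pass algorithm with success probability $2/3$ needs $\Omega(\epsilon^{-3/2})$ bits, although $S=\Theta(\epsilon^{-5/4})$.
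\end{proposition}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Between consecutive integers in $[0,m]$, the function $t\ln t$ changes by an amount in $[0,1+\ln m]$. We use this in (a) and (c).

(a) It suffices to show that adding one point changes $\Phi$ by $O(w)$. For $\alpha=1$ this follows from $\Phi(u)=n\ln n-\sum_cu_c\ln u_c$. For $\alpha>1$,
\[
\frac{\partial\Phi}{\partial u_c}=\frac{1-\alpha q_c^{\alpha-1}}{\alpha-1}+\sum_{c'}q_{c'}^\alpha=O(1).
\]

(b) The case $n=0$ is immediate. For $\alpha=1$, we have $G-\Phi(u)=n\ln(\hat n/n)\in[0,\hat n-n]$. For $\alpha>1$,
\[
(\alpha-1)(\beta+G-\Phi(u))=(\hat n-n)+(n^{1-\alpha}-\hat n^{1-\alpha})\sum_cu_c^\alpha.
\]
Since $\sum_cu_c^\alpha\le n^\alpha$ and $\alpha\le2$, the last term lies between $0$ and $n(1-n/\hat n)\le\hat n-n$.

(c) Assume $u_c\ge1$, as otherwise there is nothing to prove. For $\alpha>1$, we have $|g'|\le\frac{\alpha}{\alpha-1}q_c^{\alpha-1}$ on $[0,u_c]$. For $\alpha=1$, write $g(t)=t\ln\hat n-t\ln t$ and use $1\le\hat n\le2m$.

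(d) For $\xi\ge u_c/2$, we have $|g''(\xi)|=\alpha\xi^{\alpha-2}/\hat n^{\alpha-1}\le4q_c^{\alpha-1}/u_c$. Apply Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disj}]
In set disjointness the players hold $a,b\in\{0,1\}^r$ and must decide whether $a_i=b_i=1$ for some $i$. Success probability $2/3$ requires $\Omega(r)$ bits~\cite{KS92}. Let $r=\lfloor10^{-5}/\epsilon\rfloor$, $t=200$ and $n=4\cdot10^5r$. The stream will have $n$ points of each of two classes. A split with left counts $(u,v)$ then has loss $F(u,v)/(2n)$, where
\[
F(u,v)=\Phi(u,v)+\Phi(n-u,n-v).
\]
On the box $[0.7n,0.8n]\times[0.2n,0.3n]$, the proportions of the first class on the two sides satisfy $q_1\in[0.7,0.8]$ and $q_2\in[0.2,0.3]$. The partial derivatives of $\Phi$ at proportion $q$ are $h(q)+(1-q)h'(q)$ and $h(q)-qh'(q)$. Hence
\[
\frac{\partial F}{\partial u}=\int_{q_2}^{q_1}(1-q)h''(q)\,dq,\qquad
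\frac{\partial F}{\partial v}=-\int_{q_2}^{q_1}q\,h''(q)\,dq.
\]
By~\eqref{eq:curv}, both $-\partial F/\partial u$ and $\partial F/\partial v$ lie in $[1/10,10]$ on the box.

Let $F_0=F(0.7n,0.2n)$ and $u_i=0.7n+(2i-1)t$. Let $v_i$ be the least integer $v\ge0.2n$ with $F(u_i,v)\ge F_0$. It is at most $0.3n$, because $F(u_i,0.3n)\ge F_0-20rt+n/100=F_0$. The derivative bounds show that $v_1\le\dots\le v_r$ and $F_0\le F(u_i,v_i)\le F_0+10$.

The players use the feature values $[r+1]$. Alice's counts in $[1,i]$ are $(0.7n+t(i-1+a_i),\,v_i)$ for $i\in[r]$, and her totals are $(n-tr,\,n)$. Bob's counts in $[1,i]$ are $(t(i-1+b_i),\,0)$, and his totals are $(tr,0)$. All these sequences are nondecreasing. The combined left counts at $i\in[r]$ are
\[
\bigl(u_i+t(a_i+b_i-1),\ v_i\bigr),
\]
which lie in the box. So $F\ge F_0$ if $a_i+b_i\le1$, and $F\le F_0+10-t/10=F_0-10$ if $a_i=b_i=1$. A split outside $[r]$ has $F=2nh(1/2)\ge F_0$.

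Since $10/(2n)>\epsilon$, every $\epsilon$-optimal split is a common element if one exists. The players check the returned split with $O(\log r)$ bits. Thus $2ps+O(\log r)=\Omega(r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
For the upper bounds, run one copy of the algorithm per feature and return the candidate with the smallest $\widehat L$ overall.

For the lower bounds, observe that in Lemmas~\ref{lem:disj} and~\ref{lem:embed} each player's multiset of labels does not depend on the input. A player with $d$ inputs can therefore match up points with equal labels in the $d$ streams and form one stream with $d$ features. The loss on feature $f$ is that of the $f$-th instance. The levels $F_0$ and $L_1$ are the same for all instances, so both reductions now work with $dr$ blocks in place of $r$.

Disjointness gives $ps=\Omega(d/\epsilon)$, and the rank argument gives $ps=\Omega(drk)$. In the randomized case take $\rho=\sqrt{18\ln(10dr)/k}$. The same proof gives $ps=\Omega(drk/\log(d/\epsilon))$.
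\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We begin with a two-class gadget. Alice has $a\in\{\pm1\}^r$. For each $t\in[r]$ she puts one point of class $a_t$ at $3t-2$, two of class $-a_t$ at $3t-1$, and one of class $a_t$ at $3t$. Bob has $i\in[r]$ and $b\in\{\pm1\}$. Let $B=2r$ and $D=100r$. At $3i-2$ he puts $D$ points of class $b$ and another $2(r-i+1)$ of each class. At $3i$ he puts $D$ points of class $-b$ and another $2i$ of each class. The length is $m_0=208r+4\le212r$.

Let $j^-=3i-2$ and $j^+=3i-1$. At these two splits each side has minority proportion at most $1/25$, so the loss is below $0.2$. Every other split leaves both groups of $D$ points on one side. As $\Phi$ is nonnegative and, by concavity, superadditive, the loss there is at least $2D\ln2/m_0>0.6$. Counting the classes on each side gives $m_0(L(j^+)-L(j^-))=a_ib\,\Lambda$, where
\[
\Lambda=\bigl[\Phi(B{+}D{+}1,B{+}2)-\Phi(B{+}D{+}2,B{+}1)\bigr]+\bigl[\Phi(B{+}D,B{+}1)-\Phi(B{+}D{+}1,B)\bigr].
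\]
Each bracket moves one point from the majority to the minority, and $h'\ge1$ on $(0,1/25]$. So $\Lambda\ge2$.

Now let $n$ be the largest odd integer at most $K/160$, and let $k=80n$ and $r=\lfloor1/(300\epsilon\sqrt n)\rfloor$. In \textsc{Index}, Alice holds $z_1,\dots,z_r\in\{\pm1\}^n$ and Bob must find an entry $z_{i,t}$ of his choice. Success probability $3/5$ requires a message of $\Omega(rn)$ bits, even with public coins~\cite{KNR99}.

The players publicly draw uniform $U_1,\dots,U_k\in\{\pm1\}^n$. On the classes $(c,\pm)$ they build the gadget with $a^c=(\sign\langle z_1,U_c\rangle,\dots,\sign\langle z_r,U_c\rangle)$, position $i$, and $b^c=U_{c,t}$. The signs $z_{i,t}a^c_ib^c$ for $c\in[k]$ are independent, with mean
\[
\mu=2^{1-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{2n}}.
\]
By Chebyshev's inequality, their average is at least $\mu/2$ with probability at least $1-4/(k\mu^2)\ge9/10$.

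The stream is aligned. By Lemma~\ref{lem:aligned}, only $j^-$ and $j^+$ can be $\epsilon$-optimal, and on the event above
\[
z_{i,t}\bigl(L(j^+)-L(j^-)\bigr)\ge\frac{\Lambda\mu}{2m_0}>\frac1{300r\sqrt n}\ge\epsilon.
\]
Bob therefore learns $z_{i,t}$ from the output with probability at least $3/5$. The space is $\Omega(rn)=\Omega(\epsilon^{-3/2})$.
\end{proof}

\end{document}
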